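# The Average AoI Controls the Higher Moments in a Multi-Source System With Packet Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a status update system in which any number of independent Poisson sources, with arbitrary rates, share one exponential server of rate $\mu$. The system keeps at most one packet per source and serves the sources in their order of entry. We ask how far the higher moments of the age of information (AoI) can deviate from what the average AoI suggests. Under the self-preemptive policy, we prove that each moment of order at least two is smaller than that of an exponential random variable with the same mean, and that this bound is sharp. Under the same policy, the standard deviation always lies between half the average AoI and the average AoI, and one half cannot be raised to $0.52$. Under the non-preemptive policy, we prove the exponential moment bound for at most two sources, and both bounds for any number of sources up to a few mean service times. Finally, with four or more sources, self-preemption can increase the variance of the AoI, although it never increases a raw moment.

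## I. Introduction

Remote monitoring and control depend on the sink having recent information about each source. The age of information (AoI), which is the time since the generation of the newest delivered update, is the standard measure of this [1], [2]. Most analyses evaluate its average, whereas reliability depends on its whole distribution.

Yates [3] extended the stochastic hybrid systems (SHS) technique of [2] to the moment generating function (MGF) of the AoI. Moltafet, Leinonen, and Codreanu proposed source-aware packet management policies in [4]. In [5], they obtained the two-source MGF under two of these, the *self-preemptive* and *non-preemptive* policies. They observed numerically that the standard deviation can be large, and noted that the cost of their method grows exponentially with the number of sources. Gamgam and Akar [6] computed the AoI distribution for related per-source queues with $N$ sources, using matrices of size exponential in $N$. Exact distributions are also known for bufferless systems [7], [8], and preemption has been optimized for tail criteria [9].

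The works closest to ours in method are [10] and [11]. The first bounds the average AoI through ageing properties of the interarrival times. The second gives stochastic bounds on the AoI in a shared queue without packet replacement. To our knowledge, no earlier work bounds the higher moments by the average, uniformly in the number of sources and their rates, under the policies of [5].

In this paper, we take up a question suggested by [5, Fig. 3], which draws a band of one standard deviation around the average AoI: *how wide, and how narrow, can this band be?* For Poisson sources served in order of entry by an exponential server, we show that under the self-preemptive policy the ratio of the standard deviation to the average lies in $(1/2,1)$. The average also gives a sharp bound on every higher moment. For the non-preemptive policy we obtain such bounds up to additive constants, and the moment bound without loss for at most two sources. The proofs do not require solving the SHS equations.

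## II. System Model

There are $N\ge1$ independent sources and one server. Source $c$ generates packets as a Poisson process of rate $\lambda_c>0$. Service times are independent and exponential with rate $\mu$, and $\rho_c=\lambda_c/\mu$. No restriction is placed on the load.

We state all results for source 1; relabeling gives them for the others. Let $A$ be the stationary AoI of source 1. We write $\Delta_1$ for its mean, $\Delta_1^{(k)}$ for its $k$th moment, $\sigma_1$ for its standard deviation, and $M_{\Delta_1}(s)$ for its MGF.

### A. Packet Management Policies

A packet whose source has no packet in the system joins the end of a first-come first-served (FCFS) queue. A packet whose source has a waiting packet replaces that packet and inherits its position. A packet whose source is being served replaces the packet in service under the self-preemptive policy, and is discarded under the non-preemptive policy. For $N=2$, these are exactly the policies of [5].

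### B. Summary of the Main Results

**Theorem 1.** *Under the self-preemptive policy, for every $N$ and all rates,*
$$\Delta_1^{(k)}<k!\,\Delta_1^k,\qquad k=2,3,\dots \tag{1}$$
*Consequently,*
$$M_{\Delta_1}(s)\le\frac1{1-s\Delta_1}\quad(0\le s<1/\Delta_1),\qquad \Pr(A\ge x\Delta_1)\le xe^{1-x}\quad(x\ge1).$$
*For every $N$ and $k$, the constant $k!$ is the best possible.*

*Proof:* See Section IV-A.

**Theorem 2.** *Under the self-preemptive policy, for every $N$ and all rates,*
$$\tfrac12\Delta_1<\sigma_1<\Delta_1 .$$
*There are systems with $\sigma_1<0.52\,\Delta_1$.*

*Proof:* See Section IV-B for the inequalities and Section V for the example.

**Theorem 3.** *Under the non-preemptive policy, for every $N$, all rates, and all integers $k\ge1$,*
$$\Delta_1^{(k)}\le k!\Big(\Delta_1+\frac2\mu\Big)^k,\qquad \frac{\Delta_1}2-\frac{7}{2\mu}<\sigma_1<\Delta_1+\frac{5}{2\mu}.$$
*If $N\le2$, then $\Delta_1^{(k)}\le k!\,\Delta_1^k$.*

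*Proof:* See Section IV-C.

Although the average controls the size of the standard deviation, it does not determine which policy has the smaller one.

**Proposition 1.** *For every $N$ and all rates, $A$ is stochastically smaller under the self-preemptive policy than under the non-preemptive policy. Nevertheless, for every $N\ge4$ there are rates at which $\sigma_1$ is strictly larger under the self-preemptive policy.*

*Proof:* See Section V.

## III. The Delivery Cycle Used to Bound the Moments

This section describes the interval between two deliveries of source 1. The product form and the time reversal used here are classical for closed queueing networks [12]. The results do not depend on the unit of time, so **we set $\lambda_1=1$ in Sections III and IV**.

The occupancy of the system is the list $\mathbf c=(c_1,\dots,c_n)$ of the sources present, in order of service. It is the same finite irreducible Markov chain under both policies, with stationary distribution
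$$\pi(\mathbf c)\propto\rho_{c_1}\cdots\rho_{c_n}. \tag{2}$$
Indeed, under (2), the flow into a nonempty $\mathbf c$ due to the arrival of $c_n$ is $\mu\pi(\mathbf c)$. The flow into $\mathbf c$ due to the departure of a source $j\notin\mathbf c$ is $\lambda_j\pi(\mathbf c)$. These add up to the flow out of $\mathbf c$. They also show that the time-reversed chain removes the last entry at rate $\mu$ and inserts an absent $j$ at the front at rate $\lambda_j$. The reversed chain is therefore the original chain with the lists read backwards.

A *stay* is a maximal interval during which source 1 is in the list. Let $\mathbb E$ denote expectation in the stationary system given a delivery of source 1 at time $0$. Define the following variables.

- $K$ is the number of packets left behind at time $0$.
- $S=W+B$ is the length of the stay that ends at $0$. Here $W$ is the time spent waiting, and $B$ is the time spent in the server, which is exponential with rate $\mu$.
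- $X$ is the time from $0$ to the next arrival of source 1.
- $S'$ is the length of the stay that begins at $X$.

The next delivery of source 1 occurs at $Y=X+S'$. In general $S$ and $S'$ are dependent, through the transient behavior of the other $N-1$ sources. For general $N$, the next lemma is all that we use about this dependence.

**Lemma 1.** *(a) $X$ is exponential with mean one. It is independent of $S$, and it is independent of $S'$. Both $S$ and $S'$ have the density*
$$f(t)\propto e^{-\mu t}\prod_{c=2}^N(1+\lambda_ct),\qquad t\ge0. \tag{3}$$
*(b) For every bounded nondecreasing $g\ge0$, $\ \mathbb E[g(S)Y]\ge\mathbb E[g(S)]\,\mathbb E[\max(X,S)]$.*

*Proof:* The list $\mathbf C$ left behind at time $0$ equals $\mathbf c$ with probability proportional to $\mu\pi(1,\mathbf c)$. By (2), $\mathbf C$ has the stationary distribution of the system without source 1. Thus $\Pr(K=k)\propto k!\,e_k(\rho_2,\dots,\rho_N)$, where $e_k$ is the $k$th elementary symmetric polynomial.

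Given $\mathbf C$, the past and the future are independent. In reversed time, source 1 has just joined the queue behind $K$ packets. Hence $S$ given $\mathbf C$ is Erlang with $K+1$ phases of rate $\mu$. Summing over $K$ gives (3).

Generate the future from the arrival streams and an independent Poisson clock of rate $\mu$ that marks potential service completions. Then $X$ is independent of the past, the clock, and the other streams. Until time $X$, the list evolves as the stationary system without source 1. Conditionally on $X$, the list found at time $X$ therefore has the distribution of $\mathbf C$. This proves (a).

Let $S^\circ$ be the $(K+1)$th tick of the clock after time $0$. The $K$ packets left behind are served before the next packet of source 1, so $Y\ge\max(X,S^\circ)$. Given $K$, the variables $S$, $S^\circ$, and $X$ are independent, and $S^\circ$ has the same distribution as $S$. Both $\mathbb E[g(S)\mid K]$ and $\mathbb E[\max(X,S^\circ)\mid K]$ are nondecreasing in $K$, so their covariance is nonnegative. This proves (b). ∎

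We use the notation
$$m_k=\frac{\mathbb E[S^k]}{k!},\quad m=m_1,\quad r=\frac{m_2}{m},\quad p=\frac m{1+m},\quad q=\frac1{1+m},\quad \tau=\mathbb E[1-e^{-S}].$$
Note that $\mathbb E[Y]=1/q$ and $\tau=\mathbb E[\min(X,S)]$. The next inequalities are standard for distributions with increasing hazard rate [13]; we include the short proof.

**Lemma 2.** *We have $r\le m$, $\ m_{k+1}\le mr^k$ for all $k\ge0$, and $\tau\ge p$.*

*Proof:* The density (3) is log-concave, so its hazard rate $h=f/\bar F$ is nondecreasing, where $\bar F(t)=\Pr(S>t)$. For $k\ge1$, the ratio $m_{k-1}/m_k$ is the mean of $h$ under the density proportional to $t^{k-1}\bar F(t)$. These densities increase stochastically with $k$, so $m_k/m_{k-1}$ is nonincreasing. This gives the first two claims.

Under the density $\bar F/m$, the functions $h(t)$ and $e^{-t}$ have nonpositive covariance. Hence $1-\tau=\int e^{-t}h\bar F\,dt\le\tau/m$, which is the third claim. ∎

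Let $T$ be the age of the packet delivered at time $0$. Arrivals of source 1 during a stay do not change the list, so they form a Poisson process given the occupancy path. Look back for the latest arrival, starting from the delivery under the self-preemptive policy and from the start of service under the non-preemptive policy. This gives, respectively,
$$T_{\rm s}=\min(S,L),\qquad T_{\rm n}=B+\min(W,L), \tag{4}$$
where $L$ is exponential with mean one and independent of the occupancy path.

Between times $0$ and $Y$, the AoI grows from $T$ to $T+Y$. Let $\mathbb E^*[\,\cdot\,]=q\,\mathbb E[Y\,\cdot\,]$ denote length-biased expectation, and let $V$ be uniform on $[0,Y]$ given all the other variables. The Palm inversion formula (see [14] for its use with the AoI) shows that the stationary AoI is distributed as
$$A=T+V\quad\text{under }\mathbb E^*. \tag{5}$$
Under $\mathbb E^*$, $L$ is still exponential and independent of the occupancy path and $V$.

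By Lemma 1(a),
$$y_k:=\frac{\mathbb E^*[V^k]}{k!}=\frac{q\,\mathbb E[Y^{k+1}]}{(k+1)!}=q\sum_{j=0}^{k+1}m_j .$$
Write $y=y_1$. Lemma 2 and $qr\le qm<1$ give
$$y=1+pr>r,\qquad y_k-y_{k-1}\le pr^k\quad(k\ge1). \tag{6}$$

## IV. AoI Analysis Using the Delivery Cycle

### A. Moments of the AoI Under the Self-Preemptive Policy

Let $a_k=\Delta_1^{(k)}/k!$, $\ \theta=\mathbb E^*[T_{\rm s}]$, and $z=\Delta_1-1=pr+\theta$. We show that $a_k-a_{k-1}<z\Delta_1^{k-1}$ for all $k\ge2$. Since $z\Delta_1^{k-1}=\Delta_1^k-\Delta_1^{k-1}$, this gives (1) by summation.

*1) A lower bound on the average.* Since $\mathbb E[T_{\rm s}\mid S,Y]=1-e^{-S}$, Lemma 1(b) yields
$$\theta=q\,\mathbb E[(1-e^{-S})Y]\ge q\tau(1+m-\tau)=\tau(1-q\tau).$$
The last expression increases in $\tau$ on $[0,1/(2q)]$, and $p\le\tau\le\min(1,m)\le1/(2q)$. Thus $\theta\ge p(1-pq)\ge3p/4$. Using $p\ge r/(1+r)$ and $(r+\frac34)^2>(r+1)(r+\frac12)$, we obtain
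$$z\ge p\big(r+\tfrac34\big),\qquad z^2>p\big(r^2+\tfrac r2\big). \tag{7}$$

*2) A recursion for the moments.* Averaging over $L$ gives
$$\mathbb E^*\Big[\frac{A^k}{k!}\,\Big|\,V,S\Big]=\frac{V^k}{k!}+\int_0^Se^{-t}\frac{(V+t)^{k-1}}{(k-1)!}\,dt .$$
The integral is the conditional mean of $\mathbf 1\{L\le S\}A^{k-1}/(k-1)!$. Therefore
$$a_k-a_{k-1}=y_k-b_{k-1}, \tag{8}$$
where
$$b_j=\mathbb E^*\Big[\mathbf 1\{L>S\}\frac{A^j}{j!}\Big]=q\,\mathbb E\Big[e^{-S}\int_0^{X+S'}\frac{(S+v)^j}{j!}\,dv\Big].$$

*3) A lower bound on $b_j$.* Let $j\ge1$. Use $(S+v)^j\ge v^j+jSv^{j-1}$ for $v\le X$, and $(S+v)^j\ge X^j$ for $v>X$. The inner integral is then at least
$$\frac{X^{j+1}}{(j+1)!}+\frac{SX^j}{j!}+\frac{S'X^j}{j!}.$$
After multiplication by $e^{-S}$, only the last term involves both $S$ and $S'$. Convexity of $e^{-t}$ separates them:
$$e^{-S}S'\ge Se^{-S}+e^{-S}-e^{-S'}.$$
Multiply this by $X^j/j!$ and take expectations. By Lemma 1(a), the last two terms cancel. Hence $b_j\ge q\,\mathbb E[(1+2S)e^{-S}]$.

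Appendix A shows that $(1+2t)e^{-t}\ge1+(t-t^2)/4$ for $t\ge0$. Since $\mathbb E[S^2]=2mr$, we get
$$b_j\ge b:=1-\tfrac34p-\tfrac12pr,\qquad j\ge1. \tag{9}$$

*4) Induction.* By (6), (7), and (9),
$$y_2-b\le p\big(r+\tfrac34\big)+p\big(r^2+\tfrac r2\big)<z+z^2=z\Delta_1 .$$
Suppose that $y_k-b<z\Delta_1^{k-1}$ for some $k\ge2$. Since $pr^2<z^2$ and $r<y\le\Delta_1$,
$$y_{k+1}-b<z\Delta_1^{k-1}+pr^{k+1}<(z+z^2)\Delta_1^{k-1}=z\Delta_1^k .$$
By (8) and (9), $a_k-a_{k-1}\le y_k-b<z\Delta_1^{k-1}$ for all $k\ge2$. This proves (1).

Summing the moment series gives the MGF bound. The Chernoff bound with $s\Delta_1=1-1/x$ gives the tail bound.

For sharpness, let the rate of source 1 tend to zero with the other rates fixed. In our unit of time, this means $m\to0$. We have $a_k\ge y_k\ge1$. Also $\theta\le q(\tau+m)\le2m$, so $\Delta_1\to1$. Hence $a_k/\Delta_1^k\to1$, which completes the proof of Theorem 1. ∎

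### B. Standard Deviation of the AoI Under the Self-Preemptive Policy

The upper bound in Theorem 2 is (1) with $k=2$. For the lower bound, we show that $G=4\sigma_1^2-\Delta_1^2$ is positive.

Let $U=e^{-S}$. Given $(S,Y)$, the variables $V$ and $T_{\rm s}$ are independent. Their means are $Y/2$ and $1-U$, and their variances are $Y^2/12$ and $v(U)=1-U^2+2U\ln U$. Thus
$$4\sigma_1^2=\tfrac13\mathbb E^*[Y^2]+4\,\mathbb E^*[v(U)]+\mathrm{Var}^*(Y-2U).$$
Appendix B shows that
$$4v(u)\ge4(1-u)^2+2(u-0.2)^2-1.3,\qquad0<u\le1. \tag{10}$$
Substitute (10), together with $\mathbb E^*[Y]=2y$, $\ \mathbb E^*[U]=1-\theta$, and $\Delta_1=y+\theta$. This gives
$$G\ge\tfrac13(y-3\theta)^2+2(\theta-0.8)^2-1.3+\tfrac13\mathrm{Var}^*(Y)+6\,\mathrm{Var}^*(U)+\mathrm{Var}^*(Y-2U).$$
Apply the Cauchy–Schwarz inequality to $y-2.4=(y-3\theta)+3(\theta-0.8)$, and regroup the variances:
$$G\ge\tfrac2{15}(y-2.4)^2-1.3+\tfrac{14}{15}\mathrm{Var}^*(Y)+\tfrac25\mathrm{Var}^*(Y-5U). \tag{11}$$

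Since $Y=X+S'$, biasing by $Y$ is a mixture of biasing by $X$, with weight $q$, and biasing by $S'$, with weight $p$. Put $\eta=2r-m=\mathrm{Var}(S)/m\ge0$. Lemma 1(a) gives the following facts.

- Under the bias by $X$, the variable $X$ has mean 2 and variance 2, and it is uncorrelated with both $S'$ and $U$. So $Y$ has mean $2+m$ and variance $2+m\eta$, and $Y-5U$ has variance at least 2.
- Under the bias by $S'$, the variable $X$ is still exponential and independent of $S'$. So $Y$ has mean $1+2r$ and variance at least 1.

By the law of total variance, $\mathrm{Var}^*(Y-5U)\ge2q$ and
$$\mathrm{Var}^*(Y)\ge1+q+p\eta+pq(1-\eta)^2\ge1+q+\tfrac34pq,$$
where the last step uses $p\ge pq$ and $\eta+(1-\eta)^2\ge\frac34$.

Finally, $y=q\,\mathbb E[Y^2]/2\ge1/(2q)$, so $4(y-2.4)^2\ge4(y-2.4)-1\ge2/q-10.6$. Inserting these bounds in (11) yields
$$30\,G\ge\frac2q+(52+21p)q-21.6 .$$
If $q\ge\frac12$, the right side is positive because $52q\ge26$. If $q<\frac12$, then $p>\frac12$, and it is positive because $2/q+62.5q\ge\sqrt{500}>22$. Hence $\sigma_1>\Delta_1/2$. ∎

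**Remark 1.** Optimization under a variance constraint $\sigma_1\le\sigma_{\max}$ was proposed in [5]. Under the self-preemptive policy, Theorem 2 shows that $\Delta_1\le\sigma_{\max}$ is sufficient for this constraint and $\Delta_1<2\sigma_{\max}$ is necessary.

### C. Moments of the AoI Under the Non-Preemptive Policy

Write $\|Z\|_k=(\mathbb E^*[|Z|^k]/k!)^{1/k}$, which is a norm. In this subsection, $\Delta_1$ and $\sigma_1$ refer to the non-preemptive policy, and $\Delta_{\rm s}$ and $\sigma_{\rm s}$ to the self-preemptive policy.

*1) Any number of sources.* Use the same $L$ in both parts of (4). Since $T_{\rm n}=\min(S,B+L)$,
$$0\le T_{\rm n}-T_{\rm s}\le B. \tag{12}$$
In particular, $\Delta_{\rm s}\le\Delta_1$.

Lemma 2 gives $m_j\le m^j$, so $\mathbb E[Y^{k+1}]\le(k+1)!\,(1+m)^{k+1}$. By Hölder's inequality,
$$\mathbb E^*[B^k]\le q\,\big(\mathbb E[B^{k+1}]\big)^{\frac k{k+1}}\big(\mathbb E[Y^{k+1}]\big)^{\frac1{k+1}}\le\frac{(k+1)!}{\mu^k}.$$
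Thus $\|B\|_k\le2/\mu$. By (5), (12), and Theorem 1, $\|A\|_k\le\Delta_{\rm s}+2/\mu\le\Delta_1+2/\mu$.

The cases $k=1,2$ also give $\Delta_1\le\Delta_{\rm s}+2/\mu$ and $|\sigma_1-\sigma_{\rm s}|\le\sqrt6/\mu$. The bounds on $\sigma_1$ follow from Theorem 2 and $\sqrt6<5/2$.

*2) At most two sources.* Take $\lambda_2=0$ if $N=1$. By (6), $y_k-y_{k-1}\le(y-1)y^{k-1}$, so $\|V\|_k\le y$. By the triangle inequality, it suffices to show that $\|T_{\rm n}\|_k\le\mathbb E^*[T_{\rm n}]$.

When source 1 reaches the server, it is alone in the system. Hence $Z_1=\min(W,L)$ is independent of $(B,Y)$. Under $\mathbb E^*$, it is therefore independent of $B$ and keeps its distribution, which is a mixture of zero and an exponential with rate $\mu+1$.

Given $B$, source 2 is present at time $0$ with probability $1-e^{-\lambda_2B}$. Until time $X$, its presence is a two-state chain. Being present at $0$ raises the probability of being present at $X$ by $\mathbb E[e^{-(\lambda_2+\mu)X}]>0$. Consequently,
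$$\mathbb E[Y\mid B]=\alpha+\beta(1-e^{-\lambda_2B})$$
for some $\alpha,\beta>0$. The density of $B$ under $\mathbb E^*$ is thus proportional to $\alpha e^{-\mu t}+\beta(e^{-\mu t}-e^{-(\mu+\lambda_2)t})$. This is the density of $Z_0+Z_2$, where $Z_0$ is exponential with rate $\mu$, and $Z_2$ is an independent mixture of zero and an exponential with rate $\mu+\lambda_2$. So $T_{\rm n}$ is distributed as the independent sum $Z_0+Z_1+Z_2$.

Suppose that $H\ge0$ has mean $\nu\ge1/\mu$ and satisfies $\|H\|_j\le\nu$ for all $j$. Let $Z$ be independent of $H$ and distributed as $Z_1$ or $Z_2$, with mean $\zeta$. Then $\|Z\|_j^j\le\zeta\nu^{j-1}$ for $j\ge1$, and the binomial theorem gives
$$\|H+Z\|_k^k\le\nu^k+k\zeta\nu^{k-1}\le(\nu+\zeta)^k .$$
Applying this twice, starting from $H=Z_0$, completes the proof of Theorem 3. ∎

**Remark 2.** The additive terms in Theorem 3 are relatively small for all but a bounded number of sources. The average AoI of a source is at least half its mean time between deliveries, and the delivery rates sum to at most $\mu$. Hence at most $2\ell$ sources have an average AoI below $\ell/\mu$, whatever $N$ is.

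## V. Standard Deviation of the AoI in Limiting Regimes

We return to an arbitrary unit of time, so that $X$ and $L$ have rate $\lambda_1$.

Let $\lambda_2,\dots,\lambda_N\to\infty$. With probability tending to one, each stay then begins behind $N-1$ packets. Thus $(W,B,L,X,S')$ converges in distribution to a vector of independent variables, in which $W$ and $S'$ are Erlang with $N-1$ and $N$ phases. All mixed moments converge as well, because every stay is stochastically bounded by an Erlang variable with $N$ phases. In the limit, $T$ and $V$ are independent under $\mathbb E^*$, and $T$ keeps its unbiased distribution. Therefore
$$\sigma_1^2\to\mathrm{Var}(T)+\mathrm{Var}^*(V), \tag{13}$$
and only the first term depends on the policy.

*The example in Theorem 2.* In (13), take $\lambda_1=7$ and $\mu=N$, and let $N\to\infty$. Then $S$ and $S'$ tend to 1 in all moments, so in the limit $T_{\rm s}=\min(1,L)$ and $Y=1+X$. This gives
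$$\Delta_1\to\frac{65}{112}+\frac{1-e^{-7}}7\approx0.7231,$$
$$\sigma_1^2\to\frac1{49}+\frac{77}{768}+\frac{1-14e^{-7}-e^{-14}}{49}\approx0.1408 .$$
The limiting ratio $\sigma_1/\Delta_1$ is $0.5189\ldots$, so some finite system has $\sigma_1<0.52\,\Delta_1$. ∎

*Proof of Proposition 1.* The stochastic ordering follows from (5) and (12).

For the second claim, work in the limit (13) with $\mu=1$. Let $Z=\min(W,L)$ and $\gamma=\lambda_1/(1+\lambda_1)$. Then $T_{\rm n}=B+Z$, with independent terms. By memorylessness, $T_{\rm s}$ is distributed as $D+JZ$, where $D$, $J$, and $Z$ are independent, $D$ is exponential with mean $1-\gamma$, and $J$ is Bernoulli with mean $1-\gamma$. Hence
$$\mathrm{Var}(T_{\rm n})-\mathrm{Var}(T_{\rm s})=\gamma\Big[(2-\gamma)\big(1-\mathbb E[Z]^2\big)+\mathbb E[Z^2]\Big].$$
As $\lambda_1\to0$, we have $\mathbb E[Z]\to N-1$ and $\mathbb E[Z^2]\to N(N-1)$. The bracket tends to $-N(N-3)$, which is negative for $N\ge4$. Choose $\lambda_1$ small, and then $\lambda_2,\dots,\lambda_N$ large. ∎

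**Remark 3.** The bound (1) is also approached by a very fast source. Take $\lambda_c=\kappa\mu/(N-1)$ for $c\ge2$, with $0<\kappa<1$. As $\lambda_1\to\infty$, the moments of $A$ tend to those of the stationary residual life of $S$. As $N\to\infty$, the right side of (3) increases to $e^{-(1-\kappa)\mu t}$. So $\Delta_1^{(k)}/\Delta_1^k\to k!$.

**Remark 4.** Theorem 1 depends on the service order. Let $N=2$ and $\lambda_2=\mu=1$, and give source 2 preemptive priority, with the interrupted packet of source 1 kept in the queue. As $\lambda_1\to\infty$, the age at delivery vanishes and
$$\mathbb E[e^{-sY}]\to\frac{1+s}{s^2+3s+1}=1-2s+5s^2-13s^3+\cdots,$$
with convergence of all moments. Then $\Delta_1^2\to25/4$ and $\sigma_1^2\to27/4$, so $\sigma_1>\Delta_1$ for large $\lambda_1$.

## VI. Conclusion

We studied Poisson sources that share an exponential server, with one packet per source and service in order of entry. Under the self-preemptive policy, the average AoI gives a sharp bound on every higher moment and determines the standard deviation within a factor of two, for any number of sources. The non-preemptive policy satisfies such bounds up to a few mean service times, and with four or more sources it can have the smaller variance.

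Three questions remain open: i) whether the additive terms in Theorem 3 can be removed in general; ii) what the best lower constant in Theorem 2 is, between $0.5$ and $0.519$; and iii) whether the reversal in Proposition 1 can occur with fewer than four sources.

## Appendix A: The Inequality Used in (9)

We must show that $(4+t-t^2)e^t\le4+8t$ for $t\ge0$. The $n$th Taylor coefficient of the left side is $(4+2n-n^2)/n!$, which is negative for $n\ge4$. Hence
$$(4+t-t^2)e^t\le4+5t+t\Big(2t-\frac{11t^4}{120}+\frac{t^2-t^3}6\Big).$$
We have $2t-\frac{11}{120}t^4\le2t-\frac1{12}t^4\le\frac32\cdot6^{1/3}<2.8$ and $(t^2-t^3)/6\le2/81$. The expression in parentheses is therefore below 3. ∎

## Appendix B: Proof of (10)

The left side of (10) minus the right side equals $u\chi(u)$, where
$$\chi(u)=\frac{1.22}u+8.8-10u+8\ln u,\qquad\chi'(u)=-\frac{10u^2-8u+1.22}{u^2}.$$
The zeros of $\chi'$ are $u_\pm=(4\pm\sqrt{3.8})/10$, and $\chi$ increases only between them. Its minimum on $(0,1]$ is thus attained at $u_-$ or at 1. We have $\chi(1)=0.02$ and $\chi(u_-)=8.8+2\sqrt{3.8}+8\ln u_-=0.023\ldots$, both positive. ∎
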